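# The essential order of nearly exponential neural networks: Smoothness measured by a convex density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions are approximated with a prescribed order by networks with exponential activation. On a cube, these are exactly the functions for which every nearly exponential activation attains that order. The answer is given by a modulus of smoothness in which steps are measured by an optimally chosen convex probability density. The upper and lower bound estimates match without logarithmic loss, for all orders and in all $L_p$ norms, on the cube up to its boundary and on the orthant. For one input the parameters are unrestricted, so the approximation spaces of real exponential sums with free exponents are characterized. For several inputs the weights form an arbitrary product grid. On the orthant, the characterization also holds for logistic networks with a common threshold below $-\log 2$.

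**Keywords:** Essential order of approximation; Nearly exponential neural networks; Exponential sums; Modulus of smoothness; Bernstein inequality

## 1. Introduction

A feedforward neural network with $d$ inputs and one hidden layer computes a function

$$
g(x)=a_0+\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb R^d. \tag{1.1}
$$

Such functions are dense under mild conditions on $\sigma$ (Cybenko, 1989), and many upper bounds for their approximation error are known. An upper bound does not tell how many neurons a given function really needs. That requires a lower bound of the same order. Xu and Cao (2004) called the common order the *essential order* of approximation.

Ritter (1999) introduced the nearly exponential activations, which include the logistic function and $e^t$. He bounded the error of networks with weights in a lattice $l\{0,\dots,n\}^d$ by the modulus of continuity. Wang and Xu (2010) gave an upper bound in terms of the second modulus of smoothness. They also stated an inverse estimate and the equivalence

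$$
\text{error}=O(n^{-\alpha})\iff \omega_2(f,t)=O(t^\alpha). \tag{1.2}
$$

Goebbels (2020) showed that the inverse estimate is false: the functions $e^{-nx}$ on $[0,1]$ have zero error and a large modulus. The equivalence (1.2) fails too, for $f(x)=\sqrt x$. What should replace it has remained open, even for $\sigma(t)=e^t$ and $d=1$. Recent inverse estimates for networks, such as those of Liu, Mao, Siegel, and Xu (2026) and Li and Wang (2026), concern linear spaces with prescribed inner parameters.

The case $\sigma(t)=e^t$ is a classical problem. Rational functions, free-knot splines and exponential sums are the standard families of nonlinear approximation (Braess, 1986). The approximation spaces of the first two were described by Peller (1980), Pekarskii (1985) and Petrushev (1988). For exponential sums there are direct theorems with prescribed exponents (Ganelius & Newman, 1976), and Bernstein inequalities that yield smoothness in the interior (Borwein & Erdélyi, 1996; Erdélyi, 2016). To our knowledge, no necessary and sufficient condition has been given for free real exponents.

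In this paper we give such a condition. The main tool is a Bernstein inequality whose local frequency bound is a convex function with integral $O(n)$.

Section 2 states the main theorem. Section 3 proves the Bernstein inequality and a matching Jackson inequality. Section 4 proves the main theorem, and Section 5 concludes.

## 2. Notation and main results

Let $I$ be $(0,1)$ or $(0,\infty)$, let $d,r\ge1$ be integers, and let $1\le p\le\infty$. For $p=\infty$, $L_p$ means the bounded continuous functions. Unless indicated otherwise, the positive constants $c,C$ depend only on $r,p,d$. We write $D=d/dx$ and $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$. The usual modulus of smoothness on an interval $V$ is $\omega_r(f,t;V)_p$.

Let $E_n^\sigma(f)$ be the distance in $L_p(I^d)$ from $f$ to the networks

$$
a+\sum_{w\in W^d}a_w\sigma(w\cdot x+b_w),\qquad W\subset\mathbb R,\quad \#W\le n. \tag{2.1}
$$

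The set $W$, the coefficients and the thresholds are all free. For $d=1$ these are all networks with $n$ neurons. When $W$ is an arithmetic progression starting at $0$, they are the lattice networks above. For $\sigma(t)=e^t$ we write $E_n(f)$.

**Definition 1** (Ritter, 1999). A continuous function $\sigma$ is *nearly exponential* if $e^t$ is a uniform limit on $(-\infty,0]$ of functions $\gamma\sigma(\beta t+\tau)+\gamma_0$.

For a univariate $f$ and an interval $J\subset I$, put

$$
e(f,J)=\inf_{\deg P<r}\|f-P\|_{L_p(J)}.
$$

For $f\in L_p(I^d)$, define $e_l(f,J)$ by forming this quantity in the variable $x_l$ and taking its $L_p$ norm in the other variables.

**Definition 2.** A *convex density* is a positive convex function $\rho$ on $I$ with $\int_I\rho=1$. Put

$$
\omega(f,t;\rho)=\max_{l\le d}\ \sup\big\|(e_l(f,J_i))_i\big\|_{\ell_p},
\qquad
\Omega_r(f,t)=\inf_\rho\omega(f,t;\rho).
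$$

The supremum is over finite families of non-overlapping intervals with $\int_{J_i}\rho\le t$. The infimum is over all convex densities.

For the uniform norm on $(0,1)$, Whitney's theorem gives the simpler form

$$
\Omega_r(f,t)\asymp\inf_\rho\ \sup\Big\{|\Delta_h^rf(x)|:\ h>0,\ \int_x^{x+rh}\rho\le t\Big\}.
$$

The choice $\rho=1$ corresponds to the ordinary modulus, and the arcsine density to that of Ditzian and Totik (1987). Describing moduli by families of local polynomial errors goes back to Brudnyi (1971).

For $d=1$ we shall also give a criterion without an infimum. The *blocks* of $(0,\infty)$ are the intervals $[X,2X]$ with $X\in2^{\mathbb Z}$. The blocks of $(0,1)$ are those with $X\le1/4$ and their mirror images. Number the blocks $I_k$, $k\in\mathbb Z$, from left to right, and put

$$
V_k=I_k\cup I_{k+1},\qquad a_{k,j}=\omega_r(f,2^{-j}|V_k|;V_k)_p\quad(j\ge0).
$$

Let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of the numbers $2^{-j/p}a_{k,j}$, each entered $2^j$ times.

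A nonincreasing sequence $(u_n)$ belongs to $A_q^\alpha$ if $(2^{j\alpha}u_{2^j})_{j\ge0}\in\ell_q$. For $q=\infty$ this means $u_n=O(n^{-\alpha})$.

The closest earlier result is the following.

**Proposition 1** (Borwein & Erdélyi, 1996). *If $g(x)=a_0+\sum_{j=1}^na_je^{w_jx}$ with real parameters, then*

$$
|g'(x)|\le\frac{2n-1}{\min(x,1-x)}\|g\|_{L_\infty(0,1)},\qquad 0<x<1.
$$

This bound has the right order at each point. However, it allows $n$ oscillations in every block at once, which is too many for a matching direct theorem. Theorem 2 below shows that the blocks share one budget of size $O(n)$. This leads to our main result.

**Theorem 1.** *Let $f\in L_p(I^d)$, $0<\alpha<r$ and $0<q\le\infty$.*

(i) *Upper bound. For some integer $c$ and all $n\ge1$,*

$$
E_{cn}(f)\le C\,\Omega_r(f,1/n). \tag{2.2}
$$

*If $I=(0,1)$ or $p=\infty$, then $E_n^\sigma(f)\le E_n(f)$ for every nearly exponential $\sigma$.*

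(ii) *Lower bound. With $\mu=1/(r+1)$,*

$$
\Omega_r(f,1/n)\le\frac C{n^r}\Big\{\|f\|_p^\mu+\sum_{k=1}^n\frac1k\big(k^rE_k(f)\big)^\mu\Big\}^{1/\mu}. \tag{2.3}
$$

(iii) *Essential order. We have $(E_n(f))\in A_q^\alpha$ if and only if $(\Omega_r(f,1/n))\in A_q^\alpha$. In particular,*

$$
E_n(f)=O(n^{-\alpha})\iff\Omega_r(f,t)=O(t^\alpha)\quad(t\to0). \tag{2.4}
$$

*Moreover, $E_n(f)\asymp n^{-\alpha}$ if and only if $\Omega_r(f,t)\asymp t^\alpha$.*

(iv) *Explicit criterion. Let $d=1$, and suppose that $p<\infty$ or $\alpha>1$. Then*

$$
(E_n(f))\in A_q^\alpha\iff(a_n^*)\in A_q^{\alpha+1/p}.
$$

*In particular, with $1/\tau=\alpha+1/p$,*

$$
\sum_{n\ge1}\frac1n\big(n^\alpha E_n(f)\big)^\tau<\infty
\iff
\sum_{k\in\mathbb Z}\sum_{j\ge0}\big(2^{j\alpha}a_{k,j}\big)^\tau<\infty. \tag{2.5}
$$

(v) *Other activations. Let $I=(0,\infty)$ and $\sigma(t)=\sum_{m\ge1}c_me^{mt}$ for $t<t_0$. Fix $b<t_0$ with $\sum_{m\ge2}|c_m|e^{mb}<|c_1|e^b$. Let $E_n^{\sigma,b}(f)$ be the error of the networks (2.1) with $W\subset(-\infty,0]$ and all thresholds equal to $b$. Then*

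$$
(E_n^{\sigma,b}(f))\in A_q^\alpha\iff(\Omega_r(f,1/n))\in A_q^\alpha.
$$

*For the logistic function this applies to every $b<-\log2$.*

**Remark 1.** The function $e^t$ is itself nearly exponential. Hence, on the cube, the order $n^{-\alpha}$ is attained by *all* nearly exponential activations exactly when $\Omega_r(f,t)=O(t^\alpha)$.

For $\sigma(t)=e^t$, estimate (2.3) applies in particular to lattice networks. It therefore replaces the inverse estimate of Wang and Xu. A convex density is at most $1/\delta$ at distance $\delta$ from the ends of $I$, so the order $n^{-\alpha}$ does force ordinary smoothness $\alpha$ on every inner cube.

**Remark 2.** Take $p=\infty$, $I=(0,1)$ and $f(x)=(\log(e/x))^{-a}$, where $0<a<r-1$. This function lies in no Lipschitz class. On the blocks at distance about $2^{-m}$ from $0$, with $m$ large, $a_{k,j}\asymp m^{-a-1}2^{-jr}$. Counting entries gives $a_n^*\asymp n^{-a-1}$. Assertion (iii), with (4.3) and (4.4) below, then gives $E_n(f)\asymp n^{-a-1}$.

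**Remark 3.** For $d=1$ and $I=(0,\infty)$, Theorem 1 has three other readings. For $p=\infty$, the substitution $t=e^{-x}$ turns it into a theorem on Müntz polynomials with free exponents. For $p=2$, the Laplace transform turns it into a theorem on rational approximation with real poles in $H^2$. For $p=1$, it characterizes the memory kernels approximated at a given order by linear recurrent networks with a real diagonal recurrent matrix; see Li, Han, E, and Li (2022) for this model.

## 3. Bernstein and Jackson inequalities for exponential sums

In this section $d=1$.

**Theorem 2.** *For every set $W$ of $n$ real numbers there is a convex density $\rho$, depending only on $W,r,I$, such that*

$$
\big\|g^{(r)}/\rho^{\,r}\big\|_p\le Cn^r\|g\|_p \tag{3.1}
$$

*for every $g(x)=\sum_{w\in W}a_we^{wx}$ in $L_p(I)$.*

**Theorem 3.** *Let $\rho$ be a convex density. Divide $I$ into consecutive intervals $J_1,\dots,J_{2n}$ of equal $\rho$-mass, and put $U_i=J_i\cup J_{i+1}$. There is a linear operator $L$ on $L_p(I)$ such that*

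$$
\|f-Lf\|_p\le C\big\|(e(f,U_i))_i\big\|_{\ell_p}. \tag{3.2}
$$

*Its range lies in the span of at most $Cn$ real exponentials and, if $I=(0,1)$, the polynomials of degree less than $r$.*

We first establish three lemmas. Put $I_k^*=I_{k-2}\cup\dots\cup I_{k+2}$.

**Lemma 1.** (a) *Every convex density satisfies $\sum_k|I_k|\max_{I_k^*}\rho\le C$.*

(b) *If $\pi_k\ge0$ and $\sum\pi_k\le1$, there is a convex density with $\rho\ge c\pi_k/|I_k|$ on $I_k^*$ for every $k$.*

**Proof.** A convex function is at least $\rho(x)$ on one whole side of any point $x$. Hence $\rho\ge\max_{I_k^*}\rho$ on $I_{k-3}$ or on $I_{k+3}$, which gives (a). For (b), normalize $\sum_k\pi_k|I_k|^{-1}e^{-x/|I_k|}$, using $1-x$ in place of $x$ for the mirrored blocks. □

Given $\lambda_1,\dots,\lambda_m>0$ and real $w_j$ with $|w_j|\le\lambda_j$, define

$$
R(z)=\prod_{j=1}^m\frac{z-w_j}{z-\lambda_j},\qquad
\theta(\xi)=\sum_{j=1}^m\frac{\lambda_j}{\lambda_j^2+\xi^2}.
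$$

When $w_j=-\lambda_j$, this is the Blaschke product familiar from Müntz approximation (Newman, 1976). Let $R(D)$ be the product of the operators

$$
u\mapsto u-(\lambda_j-w_j)\int_0^\infty e^{-\lambda_jy}u(\cdot+y)\,dy.
$$

It is convolution with a measure on $(-\infty,0]$ of total variation at most $3^m$, and its multiplier is $R(i\xi)$. Each factor of $R(i\xi)$ has modulus at most $1$. Differentiating factor by factor gives

$$
\Big|\frac d{d\xi}R(i\xi)\Big|\le2\theta(\xi),\qquad
\Big|\frac{d^2}{d\xi^2}R(i\xi)\Big|\le4\theta(\xi)^2+\frac{4\theta(\xi)}{|\xi|}. \tag{3.3}
$$

On $(0,\infty)$, $\theta$ decreases, $\xi^2\theta(\xi)$ increases, and $\int_0^\infty\theta=\pi m/2$.

**Lemma 2.** *Let $\nu\ge4$ be an integer with $\theta(\nu)\le1$. Suppose that $w_j=-\lambda_j$ whenever $\lambda_j>\nu$. There are functions $K,Q$ such that, as distributions,*

$$
u=K*u+D^4\big(Q*R(D)u\big),\qquad u\in L_p(\mathbb R). \tag{3.4}
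$$

*Here $u$ may be any bounded measurable function if $p=\infty$. For an absolute constant $c_0\ge1$, $Q$ is supported in $[-c_0,c_0]$ and $|Q|\le C2^{m/2}$. The function $K$ is smooth, vanishes on $(c_0,\infty)$, and satisfies*

$$
|K^{(l)}(y)|\le C_l\,\nu^{l+1}(1+\nu|y|)^{-2},\qquad l\ge0. \tag{3.5}
$$

**Proof.** We use cut-offs of Ehrenpreis type (Hörmander, 1983, Ch. 1). Let $v_a$ be the uniform probability density on $[-a/2,a/2]$. For $M=\nu,2\nu,4\nu,\dots$ put

$$
\psi_M=1_{[-3M,3M]}*v_M*v_M*v_1^{*M},\qquad\phi_M=\psi_{2M}-\psi_M.
$$

Then $|\psi_M^{(k)}|\le2^k$ for $k\le M$, and $|\psi_M^{(k)}|\le(2/M)^k$ for $k\le2$. Also $\psi_\nu+\sum_M\phi_M=1$, and $\phi_M$ is supported in $M\le|\xi|\le9M$. Define

$$
\hat H_M(\xi)=\frac{\phi_M(\xi)}{\xi^4R(i\xi)},\qquad H=\sum_MH_M.
$$

For $|\xi|\ge\nu$ we have $|R(i\xi)|\ge2^{-m/2}$. So the series converges uniformly and $|H|\le C2^{m/2}$.

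Let $\zeta\in\mathbb C$ lie within $M/2$ of the support of $\phi_M$, and put $z=i\zeta$. Then

$$
\Big|\frac{z-\lambda_j}{z-w_j}\Big|\le
\begin{cases}
1+2\lambda_j/|z-w_j|\le1+C\lambda_j/M,&\lambda_j\le M,\\[2pt]
1+2|z|/|z+\lambda_j|\le1+CM/\lambda_j,&\lambda_j>M.
\end{cases}
$$

Hence $|1/R(i\zeta)|\le e^{CM\theta(M)}\le e^{CM}$. By Cauchy's estimate, for $k\le M$ the $k$th derivative of $\xi^{l-4}/R(i\xi)$ is at most $C_lM^le^{CM}2^k$ on that support. Leibniz's rule and $M$ integrations by parts give

$$
|H_M^{(l)}(y)|\le C_l(c_1/|y|)^M
$$

with an absolute constant $c_1\ge1$. Put $c_0=2ec_1$. Summing over $M$, we get

$$
|H^{(l)}(y)|\le C_le^{-\nu}|y|^{-4},\qquad|y|\ge c_0/2. \tag{3.6}
$$

Fix a smooth $\chi$ supported in $[-c_0,c_0]$ and equal to $1$ near $[-c_0/2,c_0/2]$. Set

$$
Q=\chi H,\qquad S=(1-\chi)H,\qquad\hat K=\psi_\nu+\xi^4R(i\xi)\hat S.
$$

Then $\hat K+\xi^4R(i\xi)\hat Q=1$. This is (3.4), and it also shows that $K$ vanishes on $(c_0,\infty)$.

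The term $\psi_\nu$ contributes at most the right side of (3.5), by two integrations by parts. By (3.6), $\hat S$ and its first two derivatives are at most $C_Ne^{-\nu}(1+|\xi|)^{-N}$ for every $N$. Since $\xi^2\theta(\xi)\le\nu^2+\xi^2$, (3.3) shows that $\xi^4R(i\xi)$ and its first two derivatives are at most $C(\nu+|\xi|)^4$. So the second term contributes at most $C_l\nu^4e^{-\nu}(1+|y|)^{-2}$ to $|K^{(l)}(y)|$. This proves (3.5). □

We shall use Lemma 2 *at scale $s$*, that is, in the variable $x/s$. The numbers $w_j,\lambda_j$ are then multiplied by $s$, and $\theta(\xi)$ becomes $\theta(\xi/s)/s$.

**Lemma 3.** *If $\prod_{j=1}^n(D-\mu_j)h=0$ on $\mathbb R$ and all $\mu_j\ge80n$, then*

$$
|h^{(l)}(x)|\le C_l\,6^{-n}\int_0^1|h|,\qquad x\le3/4,\quad l\ge0.
$$

**Proof.** The first step is Turán's power-sum argument. Let $\delta=1/(16n)$, $y\in(1-\delta,1)$, $u_k=h(y-k\delta)$, and $z_j=e^{-\mu_j\delta}<1/72$. Then $\prod_j(1-z_jt)\sum_{k\ge0}u_kt^k$ is a polynomial of degree less than $n$. On $|t|=36$ it is at most $(3/2)^n36^n\sum_{k<n}|u_k|$, while $|\prod_j(1-z_jt)|\ge2^{-n}$. Therefore

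$$
|u_k|\le3^n36^{n-k}\sum_{j<n}|u_j|.
$$

Integrating in $y$ and summing over $k\ge2n$ gives

$$
\int_{-\infty}^{7/8}|h|\le2\cdot12^{-n}\int_0^1|h|.
$$

Now let $u(x)=h(7/8-x)1_{x>0}$, and form $R$ with $\lambda_j=-w_j=\mu_j$. Then $R(D)u=0$ on $(0,\infty)$. At every scale $\theta(\xi)\le n/(2\xi)$, so Lemma 2 applies at scale $1/(16c_0)$ with $\nu=n+4$. It gives $|u^{(l)}(x)|\le C_ln^{l+1}\|u\|_1$ for $x\ge1/8$, and the lemma follows. □

**Proof of Theorem 2.** On $(0,\infty)$, positive exponents cannot occur in $g$. We may then assume that $W\subset(-\infty,0]$ and that $W$ contains a negative number. Put $\kappa=0$ in this case, and $\kappa=80n$ if $I=(0,1)$.

Form $R$ and $\theta$ from those $w_j\in W$ with $w_j<\kappa$, taking $\lambda_j=\max(|w_j|,\kappa)$. Extend $g$ by zero outside $I$, and let $h=R(D)g$.

If $I=(0,\infty)$, then $h$ is constant on $I$. If $I=(0,1)$, the identity $\prod(D-\lambda_j)h=\prod(D-w_j)g$ shows that on $I$ the function $h$ solves an equation as in Lemma 3. Its roots are the $\lambda_j$ and the remaining elements of $W$. Since $\|h\|_1\le3^n\|g\|_1$, we obtain

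$$
|h^{(l)}(x)|\le C_l2^{-n}\|g\|_1,\qquad0<x\le3/4. \tag{3.7}
$$

We treat the blocks $[X,2X]$. The mirrored blocks are handled by applying the argument to $g(1-x)$. Put

$$
G_X=X^{1/2}\int_{X/2}^\infty|g(y)|y^{-3/2}dy+X^{1/2}\|g\|_1,\qquad
b_X=\|g\|_{L_p(X/2,4X)}+X^{1/p}G_X,
$$

omitting the term with $\|g\|_1$ when $I=(0,\infty)$. By Hölder's inequality, the integral contributes to $b_X$ at most

$$
C\sum_{Y\in2^{\mathbb Z},\,Y\ge X/2}(X/Y)^{1/2+1/p}\|g\|_{L_p(Y,2Y)}.
$$

Hence $\|(b_X)\|_{\ell_p}\le C\|g\|_p$. By Lemma 1(b), it suffices to find numbers $\nu_X>0$, independent of $g$ and $p$, such that

$$
X^r\|g^{(r)}\|_{L_p(X,2X)}\le C\nu_X^r\,b_X,\qquad\sum_X\nu_X\le Cn. \tag{3.8}
$$

Let $s=X/(2c_0)$. Lemma 2 applies at scale $s$ to any integer $\nu\ge\max(4,s\kappa)$ with $\theta(\nu/s)\le s$. For $X\le x\le5X/2$, the term with $Q$ in (3.4) involves only derivatives of $h$ on $[X/2,3X]$. It vanishes on the half-line and is controlled by (3.7) on $(0,1)$. Therefore

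$$
X^l|g^{(l)}(x)|\le C_l\nu^l\int_{X/2}^\infty\frac{(\nu/X)\,|g(y)|}{(1+\nu|x-y|/X)^2}\,dy+C_lG_X. \tag{3.9}
$$

We distinguish two cases according to the size of

$$
\eta_X=s\kappa+\frac{\theta(1/s)}s=s\kappa+\sum_j\frac{s\lambda_j}{1+s^2\lambda_j^2}.
$$

Summing geometric series gives

$$
\sum_X\eta_X\le Cn,\qquad\sum_{\eta_X\le1}\eta_X^\gamma\le C_\gamma n\quad(0<\gamma\le1). \tag{3.10}
$$

*Case 1: $\eta_X>1$.* Let $\Xi(s)$ be the length of $\{\xi>0:\theta(\xi)>s\}$, and take

$$
\nu=\nu_X=4+\lceil s\,\Xi(s)+s\kappa\rceil.
$$

In (3.9), use Young's inequality for $y\le4X$, and bound the kernel by $CX/y^2$ for $y>4X$. This gives the first inequality in (3.8).

By (3.10), there are at most $Cn$ blocks of this kind. Since $\Xi$ is nonincreasing,

$$
\sum_Xs\,\Xi(s)\le2\int_0^\infty\Xi=2\int_0^\infty\theta\le\pi n.
$$

So these blocks contribute at most $Cn$ to $\sum\nu_X$.

*Case 2: $\eta=\eta_X\le1$.* Now $\nu=4$ is allowed, and (3.9) gives

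$$
X^{r+1}|g^{(r+1)}(x)|\le CG_X,\qquad X\le x\le5X/2. \tag{3.11}
$$

There are infinitely many such blocks, so we need to gain a power of $\eta$. Rescale so that $s=1$. Then $\theta(1)\le\eta$, and $w_j=-\lambda_j$ whenever $\lambda_j>1$.

A factor of $R(i\xi)$ with $\lambda_j\le1$ is within $2\lambda_j/|\xi|$ of $1$. Every other factor is within $2|\xi|/\lambda_j$ of $-1$. So, for a suitable sign $\epsilon$,

$$
|1-\epsilon R(i\xi)|\le4\eta\,(|\xi|+|\xi|^{-1}).
$$

Combine this with (3.3) and $\xi^2\theta(\xi)\le\eta(1+\xi^2)$. We obtain

$$
\Big|\frac{d^l}{d\xi^l}\big[\xi^4(1-\epsilon R(i\xi))\big]\Big|\le C\eta(1+|\xi|)^5,\qquad l=0,1,2. \tag{3.12}
$$

Fix $\varphi\in C_c^\infty(-1,0)$ with integral $1$ and vanishing moments of orders $1,2,3$. Put $\varphi_t=t^{-1}\varphi(\cdot/t)$. For $1\le T\le1/\eta$ we can write $\varphi_{1/T}-\varphi_T=\Phi^{(4)}$ with $\Phi\in C_c^\infty(-T,0)$. Put $U=(1-\epsilon R(D))\Phi^{(r+4)}$. On $[X,2X]$,

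$$
g^{(r)}=\big(g^{(r)}-\varphi_{1/T}*g^{(r)}\big)+\varphi_T^{(r)}*g+U*g+\epsilon(\varphi_{1/T}-\varphi_T)*h^{(r)}.
$$

By (3.11), the first term is at most $CT^{-1}G_X$. The second is at most $CT^{-r-1}\int_x^{x+T}|g|\le CT^{-1/2}G_X$.

For the third term, note that $\hat\Phi$ and its first two derivatives are at most $CT^N(1+|\xi|)^{-r-7}$ for some $N=N(r)$. By (3.12), $|U(y)|\le C\eta T^N(1+|y|)^{-2}$. Since $U$ vanishes on $(0,\infty)$, this term is at most $C\eta T^NG_X$.

The last term vanishes on the half-line. On $(0,1)$, in the original variable, it involves $h$ only on $[x,x+sT]$, and $sT\le1/\kappa\le1/4$. By (3.7) and $s\le\eta$, it is at most $Cs^r\|g\|_1\le C\eta^{1/2}G_X$.

Choose $T=\eta^{-1/(N+1)}$. In the original variable we have shown that $X^r|g^{(r)}|\le CT^{-1/2}G_X$ on the block. Thus the first inequality in (3.8) holds with $\nu_X=\eta_X^{1/(2r(N+1))}$. By (3.10), these numbers sum to at most $Cn$. □

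**Proof of Theorem 3.** If $U_i$ is bounded, let $P_i$ be the orthogonal projection of $f|_{U_i}$ onto the polynomials of degree less than $r$. This projection is bounded on $L_p(U_i)$, uniformly in $U_i$. If $U_i$ is unbounded, let $P_i=0$ for $p<\infty$, and let $P_i$ be the value of $f$ at a fixed point of $U_i$ for $p=\infty$. In all cases

$$
\varepsilon_i:=\|f-P_i\|_{L_p(U_i)}\le Ce(f,U_i).
$$

Put $F=P_1$ on $J_1$ and $F=P_{2n-1}$ on $J_{2n}$. On every other $J_i$ put $F=P_{i-1}+\chi_i(P_i-P_{i-1})$, where $\chi_i$ is a standard smooth step rising from $0$ to $1$ in the middle third of $J_i$. Then $\|f-F\|_p\le C\|(\varepsilon_i)\|_{\ell_p}$. By Markov's inequality,

$$
|J_i|^r\|F^{(r)}\|_{L_p(J_i)}\le C(\varepsilon_{i-1}+\varepsilon_i).
$$

Each middle third meets a bounded number of blocks, so $F^{(r)}$ is supported in a fixed collection of at most $Cn$ blocks. For these blocks put

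$$
u_k=F^{(r)}1_{I_k},\qquad m_k=r+4+\big\lceil2n|I_k|\max\nolimits_{I_k^*}\rho\big\rceil.
$$

By Lemma 1(a), $\sum m_k\le Cn$. If $J_i$ meets $I_k$, then either $|J_i|\ge|I_k|/4$ or $J_i\subset I_k^*$. In both cases $|J_i|\ge|I_k|/m_k$. Hence the numbers $\gamma_k=(|I_k|/m_k)^r\|u_k\|_p$ satisfy

$$
\|(\gamma_k)\|_{\ell_p}\le C\|(\varepsilon_i)\|_{\ell_p}.
$$

For $I_k=[X,2X]$, let $F_k$ be the $r$-fold primitive of $u_k$ that vanishes for $x\ge2X$. Treat mirrored blocks symmetrically. Then $F=P+\sum F_k$ with $\deg P<r$. On the half-line, $P$ is the constant $P_{2n-1}$.

As in Ritter's argument, substitute $t=e^{-x/X}$, and put

$$
\Psi(t)=\frac{F_k(x)-t^2F_k(0)}{t^2(1-t)}.
$$

Here $F_k=0$ for $t\le e^{-2}$, and $F_k$ is a polynomial in $\log t$ of degree less than $r$ for $t\ge e^{-1}$. Thus both singularities are removable, and

$$
\|\Psi\|_{W_p^r(0,1)}\le CX^{r-1/p}\|u_k\|_p.
$$

Jackson's theorem (DeVore & Lorentz, 1993, Ch. 7) gives a polynomial $\Pi$ of degree at most $m_k$, depending linearly on $\Psi$, with $\|\Psi-\Pi\|_{L_p(0,1)}\le Cm_k^{-r}\|\Psi\|_{W_p^r}$. Put

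$$
g_k(x)=t^2F_k(0)+t^2(1-t)\Pi(t).
$$

This is a combination of $m_k+2$ exponentials. We have $F_k-g_k=t(1-t)v_k$ with $v_k=t(\Psi-\Pi)$. Since $|dx|=X|dt|/t$, it follows that $\|v_k\|_{L_p(I)}\le C\gamma_k$.

The sum of $e^{-x/X}(1-e^{-x/X})$ over $X\in2^{\mathbb Z}$ is bounded uniformly in $x>0$. Therefore

$$
\Big\|\sum_k(F_k-g_k)\Big\|_p\le C\big\|\max_k|v_k|\big\|_p\le C\|(\gamma_k)\|_{\ell_p}.
$$

Every step is linear in $f$, so $Lf=P+\sum g_k$ has the required properties. □

## 4. Proof of Theorem 1

**Assertion (i).** Fix a convex density $\rho$, and let $L_l$ be the operator of Theorem 3 acting in $x_l$. By (3.2) and Fubini's theorem, $\|L_l\|\le C$. Separating the $U_i$ with odd and even indices also gives $\|f-L_lf\|_p\le C\omega(f,1/n;\rho)$. Hence

$$
\|f-L_1\cdots L_df\|_p\le\sum_{l=1}^d\|L_1\cdots L_{l-1}(f-L_lf)\|_p\le C\omega(f,1/n;\rho).
$$

On $(0,1)$, each $x^j$ with $j<r$ is the uniform limit of $((e^{\delta x}-1)/\delta)^j$ as $\delta\to0$. So $L_1\cdots L_df$ lies in the closure of the exponential networks (2.1) with $\#W\le cn$. This proves (2.2).

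For the second statement, take an exponential network in $L_p(I^d)$. Choose $B$ so that $w\cdot x\le B$ on $I^d$ for all weights that occur. Replace every $e^{w\cdot x-B}$ by $\gamma\sigma(\beta(w\cdot x-B)+\tau)+\gamma_0$. The result is a network with grid $(\beta W)^d$, and the uniform change can be made arbitrarily small.

**Assertion (ii).** We need one more lemma.

**Lemma 4.** *Let $g\in L_p(I)$ be a real exponential sum, let $\rho$ be a convex density, and let $\int_J\rho\le t$. Then*

$$
e(g,J)\le t^r\|g^{(r)}/\rho^{\,r}\|_{L_p(J)}.
$$

**Proof.** Let $x_0$ be a minimum point of $\rho$ on the closure of $J$, and let $P$ be the Taylor polynomial of $g$ at $x_0$ of degree $r-1$. If $J$ is unbounded, take $x_0=\infty$ and $P=g(\infty)$.

For $y\in J$, let $\ell(y)$ be the length of the part of $J$ beyond $y$, on the side away from $x_0$. There $\rho\ge\rho(y)$, so $\ell(y)\rho(y)\le t$. With $v=|g^{(r)}|/\rho^r$, Taylor's formula gives

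$$
|g(x)-P(x)|\le t^{r-1}\Big|\int_{x_0}^x\rho(y)v(y)\,dy\Big|.
$$

This integral operator has norm at most $\int_J\rho\le t$ on $L_\infty(J)$, and at most $\sup\ell\rho\le t$ on $L_1(J)$. So its norm on $L_p(J)$ is at most $t$. □

We now use Bernstein's telescoping argument, mixing the densities that belong to the different levels. Let $2^m\le n<2^{m+1}$. Choose numbers $\varepsilon_0\ge\dots\ge\varepsilon_{m+1}$ with $\varepsilon_0>\|f\|_p$ and $\varepsilon_{k+1}>E_{2^k}(f)$. Take exponential networks $g_k$ with $\#W\le2^k$ and $\|f-g_k\|_p\le\varepsilon_{k+1}$, and put $g_{-1}=0$.

The difference $g_k-g_{k-1}$ has norm at most $2\varepsilon_k$. All its sections parallel to the axes have exponents in one set of size at most $2^{k+1}+1$. Let $\rho_k$ be the density given by Theorem 2 for this set. Put

$$
S=\sum_{k=0}^m(2^{kr}\varepsilon_k)^\mu,\qquad
\pi_k=\frac{(2^{kr}\varepsilon_k)^\mu}S,\qquad
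\rho=\sum_{k=0}^m\pi_k\rho_k.
$$

Then $\rho$ is a convex density. Lemma 4, Theorem 2 and Fubini's theorem give

$$
\omega(g_k-g_{k-1},1/n;\rho)\le Cn^{-r}\pi_k^{-r}2^{kr}\varepsilon_k=Cn^{-r}S^r(2^{kr}\varepsilon_k)^\mu.
$$

The functional $\omega(\cdot,t;\rho)$ is a seminorm bounded by $\|\cdot\|_p$. Consequently

$$
\Omega_r(f,1/n)\le\varepsilon_{m+1}+Cn^{-r}S^{r+1}\le Cn^{-r}\Big\{\sum_{k=0}^m(2^{kr}\varepsilon_k)^\mu\Big\}^{1/\mu}. \tag{4.1}
$$

Let the $\varepsilon_k$ decrease to their lower bounds. The monotonicity of $E_k(f)$ then gives (2.3).

**Assertion (iii).** One implication follows from (2.2). For the other, write (4.1), with the limiting values of $\varepsilon_k$, as

$$
\big(2^{m\alpha}\Omega_r(f,2^{-m})\big)^\mu\le C\sum_{k\le m}2^{-(m-k)(r-\alpha)\mu}(2^{k\alpha}\varepsilon_k)^\mu. \tag{4.2}
$$

Convolution with a geometrically decreasing sequence is bounded on $\ell_{q/\mu}$. This proves the equivalence.

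Suppose now that $\Omega_r(f,t)\asymp t^\alpha$. Then $E_k(f)=O(k^{-\alpha})$, and (2.3) gives, for every integer $M\ge1$,

$$
c_f(Mn)^{-\alpha}\le\Omega_r(f,1/(Mn))\le C_fM^{-r}n^{-\alpha}+CE_n(f).
$$

A large fixed $M$ yields $E_n(f)\asymp n^{-\alpha}$. The converse follows from (2.2) and (2.4).

**Assertion (iv).** Define

$$
B_n=\Big(n(a_n^*)^p+\sum_{i>n}(a_i^*)^p\Big)^{1/p}\quad(p<\infty),\qquad
B_n=a_n^*+\frac1n\sum_{i>n}a_i^*\quad(p=\infty).
$$

We prove the two inequalities

$$
a_{Cn}^*\le Cn^{-1/p}\,\Omega_r(f,1/n), \tag{4.3}
$$

$$
\Omega_r(f,c/n)\le CB_n. \tag{4.4}
$$

These suffice. Indeed, grouping the terms of $B_n$ dyadically and arguing as in (4.2) shows that $(a_n^*)\in A_q^{\alpha+1/p}$ implies $(B_n)\in A_q^\alpha$, provided $p<\infty$ or $\alpha>1$. Formula (2.5) is the case $q=\tau$.

For (4.3), fix $\rho$ and write $\omega=\omega(f,1/n;\rho)$. Let $j_k$ be the least $j\ge0$ with $2^j\ge2rn|V_k|\max_{V_k}\rho$. By Lemma 1(a), there are at most $Cn$ entries with $j<j_k$.

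Cut $V_k$ by a grid of step $r2^{-j_k}|V_k|$, and consider the unions of two adjacent cells, intersected with $V_k$. Each has $\rho$-mass at most $1/n$. Every difference occurring in $a_{k,j_k}$ is formed inside one of them. Over all $k$, they split into four non-overlapping families. Therefore $\|(a_{k,j_k})\|_{\ell_p}\le C\omega$.

Since $a_{k,j}$ decreases in $j$, this proves (4.3) for $p=\infty$. For $p<\infty$, the number of entries with $j\ge j_k$ that exceed $\varepsilon$ is at most $2\sum_k(a_{k,j_k}/\varepsilon)^p$. This is at most $n$ when $\varepsilon>Cn^{-1/p}\omega$, and (4.3) follows.

For (4.4) we use a standard fact (DeVore & Lorentz, 1993, Ch. 6). If $V$ is a bounded interval and $t\le|V|$, there is a function $F$ with

$$
\|f-F\|_{L_p(V)}+t^r\|F^{(r)}\|_{L_p(V)}\le C\omega_r(f,t;V)_p.
$$

By Taylor's formula, non-overlapping intervals $J\subset V$ of length at most $t$ therefore satisfy

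$$
\|(e(f,J))_J\|_{\ell_p}\le C\omega_r(f,t;V)_p. \tag{4.5}
$$

Assume $B_n<\infty$ and take $\varepsilon>n^{-1/p}B_n$. Fewer than $n$ entries exceed $\varepsilon$. Now let $j_k$ be the least $j\ge0$ with $2^{-j/p}a_{k,j}\le\varepsilon$. Then $\sum_{j_k>0}2^{j_k}\le2n$. Treating $j_k>0$ and $j_k=0$ separately, we get

$$
\|(a_{k,j_k})\|_{\ell_p}\le Cn^{1/p}\varepsilon. \tag{4.6}
$$

Put $\pi_k=2^{j_k}$ if $j_k>0$. Otherwise put $\pi_k=0$ for $p<\infty$, and $\pi_k=a_{k,0}/\varepsilon$ for $p=\infty$. Then $\sum\pi_k\le4n$. Lemma 1(b) gives a convex density with $n\rho\ge c\pi_k/|I_k|$ on $I_k^*$.

Consider non-overlapping intervals $J$ of $\rho$-mass at most $c'/n$, where $c'$ is small. If $J\subset V_k$, then $|J|\le2^{-j_k}|V_k|$. By (4.5) and (4.6), such intervals contribute at most $Cn^{1/p}\varepsilon$.

For any other $J$, write $k\sim J$ when $V_k$ overlaps $J$. In that case $J$ contains a whole block of $I_k^*$. Hence

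$$
\sum_{k\sim J}\pi_k\le Cn\int_J\rho\le1.
$$

So $j_k=0$ for all $k\sim J$. If $p=\infty$, then also $\sum_{k\sim J}a_{k,0}\le\varepsilon$.

By (4.5), choose polynomials $P_k$ of degree less than $r$ with $\|f-P_k\|_{L_p(V_k)}\le Ca_{k,0}$. First let $J$ be relatively compact in $I$, and let $V_{k_0}$ be the longest $V_k$ with $k\sim J$. If $l$ lies between $k$ and $k_0$, then $V_k$ lies in a fixed dilate of $V_l$, and $|V_k|\le C2^{-|k-l|}|V_l|$. Telescoping the differences $P_l-P_{l+1}$, each of which is controlled on $I_{l+1}$, gives

$$
\|f-P_{k_0}\|_{L_p(V_k)}\le C\sum_{l\sim J}2^{-|k-l|/p}a_{l,0},\qquad k\sim J.
$$

Thus $e(f,J)\le C\|(a_{l,0})_{l\sim J}\|_{\ell_p}$ for $p<\infty$, and $e(f,J)\le C\varepsilon$ for $p=\infty$. For general $J$, exhaust it by compact intervals and take a convergent subsequence of the polynomials.

Each $V_k$ overlaps only a bounded number of these intervals $J$. So (4.6) gives $\omega(f,c'/n;\rho)\le Cn^{1/p}\varepsilon$, which proves (4.4).

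**Assertion (v).** Define

$$
\mathcal Tu(x)=\sum_{m\ge1}c_me^{mb}u(mx).
$$

It maps $e^{w\cdot x}$ to $\sigma(w\cdot x+b)$ for $w\in(-\infty,0]^d$. For a series of dilations $\mathcal U=\sum_mu_m(\,\cdot\,)(mx)$ and $0<\gamma\le1$, put $N_\gamma(\mathcal U)=\sum|u_m|^\gamma$. This quantity is subadditive and submultiplicative.

Write $\mathcal T=c_1e^b(1-\mathcal S)$, so that $\vartheta=N_1(\mathcal S)<1$. The Neumann series inverts $\mathcal T$ on $L_p(I^d)$ and on $L_\infty(I^d)$. Therefore, with constants depending on $\sigma$ and $b$,

$$
E_n^{\sigma,b}(f)\asymp E_n(\mathcal T^{-1}f). \tag{4.7}
$$

We claim that $N_\gamma(\mathcal T^{\pm1})<\infty$ for every $\gamma$. This is a special case of the known $\ell_\gamma$ form of Wiener's lemma, and we include the proof. The coefficients of $\mathcal S$ decay geometrically. So $\mathcal S=\mathcal S_1+\mathcal S_2$, where $\mathcal S_1$ consists of the first $M$ terms and $N_\gamma(\mathcal S_2)<1-\vartheta^\gamma$. Since dilations commute, $\mathcal S_1^j$ has at most $(j+1)^M$ terms, each with coefficient at most $\vartheta^j$ in modulus. The binomial formula gives

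$$
N_\gamma(\mathcal S^k)\le(k+1)^M\big(\vartheta^\gamma+N_\gamma(\mathcal S_2)\big)^k,
$$

which is summable in $k$.

Finally, let $\mathcal U=\mathcal T^{\pm1}$ have coefficients $u_m$. Choose $\pi_m$ proportional to $|u_m|^{1/(2\alpha)}$, with sum $1$, and put $E_0(v)=\|v\|_p$. Approximating each dilate separately and taking the union of the sets $W$ gives

$$
E_n(\mathcal Uv)\le\sum_m|u_m|\,E_{\lfloor\pi_mn\rfloor}(v).
$$

If $(E_n(v))\in A_q^\alpha$, the $m$th term on the right has $A_q^\alpha$ quasi-norm $O(|u_m|\pi_m^{-\alpha})=O(|u_m|^{1/2})$. These bounds are summable to the power $\min(1,q)$. Thus $\mathcal T$ and $\mathcal T^{-1}$ both preserve the condition $(E_n(v))\in A_q^\alpha$. Together with (4.7) and (iii), this proves (v) and completes the proof of Theorem 1. □

## 5. Conclusions

The equivalence between approximation order and smoothness that was sought for nearly exponential networks is true once the smoothness is measured by a freely chosen convex density. With this modulus, the order common to all nearly exponential activations is characterized without logarithmic loss. In one variable, the result describes the approximation spaces of real exponential sums, in parallel with the known theorems for rational functions and free-knot splines.

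The theorem has two limits. For several inputs, it concerns weights on a product grid. For activations other than $e^t$, a converse is proved only in the setting of assertion (v). With free thresholds, a sigmoid can form sharp transitions inside the domain, so its converse would need a different modulus.
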